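# What Do Sparse Contrasts Between Behaviors Learn? Class Detectors and a Multicolor Laplacian Spread Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Goyal et al. (2025) learn causal differentiating concepts with a loss that asks every pair of behavior classes to differ by a shift along one feature. In general not every pair can comply. We ask which representation pays the least for the pairs that do not. We answer this exactly for the loss averaged over examples, which equals the original loss whenever features are constant on classes. With $d$ unit-variance features and $m>d$ classes, the minimum is $\binom d2$, whatever the model and the data. We classify all minimizers: they depend only on the behavior label, and every feature, except possibly one, detects a single class. The proof rests on a new result in spectral graph theory. For $d\le m$, the largest Laplacian eigenvalues of $d$ edge-disjoint graphs on $m$ vertices sum to at most $dm-\binom d2$, and the equality cases for $d<m$ come from tournaments. The case $d=2$ is the Laplacian spread conjecture, proved by Einollahzadeh and Karkhaneei (2021).

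## 1 Introduction

One way to interpret a language model (LM) is to group its inputs by the behavior they elicit and then look for features in which the groups differ sparsely. Goyal et al. (2025) do this with a contrastive loss that has one term for each pair of behavior classes. A term vanishes when a shift along one feature relates the two classes. Their analysis favors the true concepts by counting vanishing terms. The optimizer, however, also pays for the other terms.

**Example 1 (Refusal in two languages).** An LM refuses or complies, and it answers in English or in French. Two binary concepts, harmfulness and language, determine these four behaviors. At unit variance, the true concepts place the classes at $(\pm1,\pm1)$. Four pairs differ in one coordinate, and the other two each leave a squared residual of $4$, for a total of $8$. Now give the four classes the features
$$f^1=\tfrac1{\sqrt3}(3,-1,-1,-1),\qquad f^2=\sqrt2\,(0,1,0,-1).$$
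These also have unit variance and separate the classes, but their residuals total $4$. Neither feature is harmfulness or language.

This raises a question about the loss itself: *which representation does it like best?* We show that the second encoding in Example 1 is optimal, and that its shape is typical. Optimal features single out classes one at a time.

Our contributions are as follows. (1) We find the exact minimum of the averaged loss, for any number $d<m$ of features and any feature variances. (2) We classify all standardized minimizers, with and without a prediction loss. (3) To do so, we extend the Laplacian spread theorem from two graphs to any number of graphs, including its equality cases. The paper is theoretical, and its proofs are self-contained.

## 2 Problem setting

Inputs fall into behavior classes $1,\dots,m$, and class $k$ has input distribution $P_k$. An encoder $\tau$ maps LM activations $g(\mathbf x)$ to features $f(\mathbf x)=\tau(g(\mathbf x))\in\mathbb R^d$ with finite second moments. Superscripts index features. Let $\sigma_r^2$ be the variance of $f^r$ under the balanced mixture $\frac1m\sum_kP_k$. We call $f$ *standardized* if each feature has mean $0$ and variance $1$ under this mixture.

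We study the loss
$$\mathcal L(f)=\frac1m\sum_{k<l}\ \min_{\|\boldsymbol\delta\|_0\le1}\ \mathbb E\,\|f(\mathbf x_l)-f(\mathbf x_k)-\boldsymbol\delta\|^2,\tag{1}$$
where $\mathbf x_k\sim P_k$ and $\mathbf x_l\sim P_l$ are independent. Shrinking $f$ drives the loss to zero, so encoders must be compared at fixed variances.

Equation (4) of Goyal et al. (2025) takes the best pair of examples from the two classes. Their implementation approximates this by drawing $n=5$ partners for each example and keeping the best. Up to normalization, (1) is the case $n=1$. All these versions agree when $f$ is constant on each class. Section 6 discusses other encoders. Goyal et al. also require the shifts to span $\mathbb R^d$, and the minimizers we classify meet this requirement.

**Problem.** Find the minimum of $\mathcal L$ at given feature variances, and describe the standardized encoders that attain it.

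**Key idea.** Color each pair of classes by the feature that carries its shift. This splits the complete graph on the classes into $d$ graphs. The loss that a feature can save is governed by the largest Laplacian eigenvalue of its graph, so the features compete for edges.

## 3 Minimizing the contrastive loss

Our lower bounds hold for every encoder. To attain them, we need the encoder to be able to express any function of the label.

**Assumption 1.** The behavior label is a function of $g(\mathbf x)$, and $\tau$ ranges over all measurable maps that give finite second moments.

The optimal features have the following form.

**Definition 1.** A **tournament of size $t<m$** consists of distinct classes $c_1,\dots,c_t$, called *centers*, and a choice of winner for each pair of centers. Every center also beats every class that is not a center. Let $N_r$ be the set of classes that $c_r$ beats. The **star** $S_r$ is the graph joining $c_r$ to each class in $N_r$. The **detector** $h_r\in\mathbb R^m$ equals $|N_r|$ at $c_r$, equals $-1$ on $N_r$, and equals $0$ elsewhere.

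A detector has mean zero and is positive on exactly one class.

**Theorem 1.** *If $d\le m$, every encoder satisfies*
$$\mathcal L(f)\ \ge\ \sum_{r<s}\min(\sigma_r^2,\sigma_s^2).$$
*If $d<m$ and Assumption 1 holds, the bound is attained for every choice of variances. In particular, the minimum over standardized encoders is $\binom d2$.*

**Theorem 2.** *Let $2\le d<m$. A standardized encoder has $\mathcal L(f)=\binom d2$ if and only if it is almost surely constant on each class and, after reordering the features, one of the following holds.*

*(a) The features $f^1,\dots,f^d$ are multiples of the detectors of a tournament of size $d$.*

*(b) The features $f^1,\dots,f^{d-1}$ are multiples of the detectors of a tournament of size $d-1$, and $f^d$ vanishes on its centers.*

Both theorems follow from a statement about graphs. Let $\lambda(G)$ be the largest Laplacian eigenvalue of a simple graph $G$. If $G$ has no edges we set $\lambda(G)=1$, which only strengthens the bound below.

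**Theorem 3.** *Let $G_1,\dots,G_d$ be edge-disjoint graphs on the same $m$ vertices, with $1\le d\le m$. Then*
$$\sum_{r=1}^d\lambda(G_r)\ \le\ dm-\binom d2.\tag{2}$$
*For $d<m$, equality holds if and only if, after reordering the graphs, one of the following holds.*

*(a) For some tournament of size $d$, we have $G_r\supseteq S_r$ for all $r$.*

*(b) For some tournament of size $d-1$, we have $G_r\supseteq S_r$ for all $r<d$, and $G_d$ contains a complete bipartite graph spanning the other $m-d+1$ vertices.*

The proof of Theorem 3 removes one vertex at a time. If some graph is close enough to a star, we remove that graph along with its center and give some of its leftover edges to the other graphs. If no graph is close to a star, we find a vertex whose removal lowers the sum in (2) by less than $d$. Appendix A contains all proofs.

## 4 Results for concept discovery

The full method of Goyal et al. adds a prediction loss. With deterministic labels, this loss does not move the optimum away from class detectors.

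**Corollary 1.** *Let $2\le d<m$ and $\kappa>0$, and suppose Assumption 1 holds. Let $\mathrm{CE}(f)$ be the infimum of the cross-entropy over affine logits in $f$. The minimum of $\mathrm{CE}+\kappa\mathcal L$ over standardized encoders is $\kappa\binom d2$. It is attained exactly by the encoders of Theorem 2 that send different classes to different points. For $m\ge d+2$, these are the encoders of type (b) whose last feature is injective on the non-centers.*

So for $m\ge d+2$, the optimum spends $d-1$ features on detecting $d-1$ arbitrarily chosen behaviors and lists the other behaviors along the last feature. Permuting the labels gives another optimum. No optimum recovers a concept that varies within a class. Among concepts that have at least two classes on each side of their mean, an optimum recovers at most one.

Table 1 compares three class-constant codes. In the one-hot code, $\binom d2$ pairs each leave a residual of $m^2/(m-1)$. In the binary code, a pair at Hamming distance $j$ leaves a residual of $4(j-1)$.

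**Table 1:** Loss of standardized codes with $d$ features and $m>d$ classes.

| Code | $\mathcal L$ |
|---|---|
| Tournament detectors (optimal) | $\binom d2$ |
| Indicators of any $d$ classes (one-hot) | $\frac m{m-1}\binom d2$ |
| $d$ independent binary concepts, $m=2^d$ | $(d-2)2^d+2$ |

Independent binary concepts are exponentially worse than optimal, while the one-hot code is nearly optimal. In the one-hot code, each feature is also the only difference between some pair of classes, as the sparsity assumption of Goyal et al. requires. Under Assumption 1, an axis-aligned plot of the classes is therefore available for any labeling.

## 5 Comparison to the Laplacian spread theorem

For $d=2$, inequality (2) reads $\lambda(G)+\lambda(\overline G)\le2m-1$. This is the Laplacian spread conjecture (Zhai et al., 2011; You and Liu, 2012), which Einollahzadeh and Karkhaneei (2021) proved together with its equality case. Their proof starts from the sum $\sum_{i<j}\min\{(x_i-x_j)^2,(y_i-y_j)^2\}$ for two unit vectors. That sum is the loss (1) for two class-constant features, and we take the link between sums of this kind and Laplacian eigenvalues from their work.

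Theorem 3 says that $\sum_r(m-\lambda(G_r))\ge\binom d2$. Applying the two-graph theorem to every pair of graphs gives only $d/2$. Counting edges gives the sharp bound only for $d\ge m-1$. To our knowledge, the range $3\le d\le m-2$ is new.

As a result, the largest possible sum of Laplacian spectral radii over partitions of $K_m$ into $d$ graphs is now known for all $m$ and $d$. It is $dm-\binom d2$ for $d<m$. For $d\ge m$ it is $\binom m2+\min\{d,\binom m2\}$, by the edge count (F1) below and a partition into stars. Here edgeless graphs count as zero.

## 6 Sensitivity to assumptions and implementational choices

**Choice of example pairs.** Let $\mathcal L_{\min}$ be (1) with the expectation replaced by an infimum over pairs of inputs from the two classes. Every best-of-$n$ loss lies between $\mathcal L_{\min}$ and $\mathcal L$. The lower bound persists for all of them when the classes form tight clusters.

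**Proposition 1.** *Let $f$ be standardized and $d\le m$. If every input is mapped within distance $\rho\le1$ of its class mean, then*
$$\sqrt{\mathcal L_{\min}(f)}\ \ge\ \sqrt{(1-\rho^2)\tbinom d2}-\rho\sqrt{2(m-1)}.$$

Some condition on the spread is needed. In the income example of Goyal et al., gender varies within the high- and low-income classes, and the true concepts have $\mathcal L_{\min}=0$. We do not classify the minimizers of $\mathcal L_{\min}$ among encoders that vary within classes.

**Restriction to affine encoders.** Goyal et al. use a logit-linear label distribution to confine $f$ to affine images of the true concepts. This restriction does not make the true concepts optimal. In Example 1 they have $\mathcal L=\mathcal L_{\min}=2$. Rotating them by $\phi\in[0,\pi/4]$ keeps them standardized and gives the loss $4\sin^2\phi+4\sin^2(\pi/4-\phi)$. At $\phi=\pi/8$ this is $4-2\sqrt2<2$, although no term vanishes.

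Moreover, suppose $m=d+1$ and the true concepts place the classes at affinely independent points. Then every class-constant encoder is an affine image of them, so Theorem 2 describes the affine optimum exactly.

**Whitening.** If $c_r$ beats $c_s$, then $\langle h_r,h_s\rangle=|N_r\cap N_s|-|N_s|$. In type (b), the last feature is orthogonal to every detector. The uncorrelated minimizers are therefore exactly those with a transitive tournament. Their detectors are the classical Helmert contrasts.

**Two-sparse shifts.** If shifts may use two coordinates, the one-hot code has zero loss for any labeling.

## 7 Related work

**Causal representation learning.** Ahuja et al. (2022) identify latent variables from paired observations related by sparse perturbations. Goyal et al. (2025) replace the given pairs by a search across behavior classes, which introduces the nonvanishing terms studied here. Zhou and Klindt (2026) derive selective units from nonnegativity and an energy constraint. Their units recover true latents, whereas our detectors depend only on labels. Sutter et al. (2025) show that unrestricted alignment maps make causal abstraction vacuous. Here the encoder is also unrestricted, but the loss picks out an explicit family of solutions.

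**Optimal features under supervised losses.** Treating features as free variables is standard in work on neural collapse (Papyan et al., 2020; Mixon et al., 2022) and on supervised contrastive learning (Graf et al., 2021; Vock et al., 2026). The losses in those works are invariant under rotations, so they determine the geometry of the classes but no axes. The loss (1) depends on the axes, and Theorem 2 says which ones it selects.

**Laplacian eigenvalues and graph decompositions.** Li and Ji (2026) give another proof of the Laplacian spread theorem. Barrett et al. (2022) and Chen et al. (2026) study refinements for a graph and its complement. Brouwer's conjecture, proved by Kothari and Tudose (2026), bounds several eigenvalues of one graph, while Theorem 3 takes one eigenvalue from each of several graphs. Inequalities for partitions of $K_m$ into many graphs are known for other parameters (Füredi et al., 2005; Caro and Tuza, 2025).

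## 8 Discussion and conclusion

The averaged sparse contrastive loss has an exact floor, and the standardized encoders that reach it are built from class detectors. The same holds for the original loss among class-constant encoders. These statements concern global optima with an expressive encoder, so they are compatible with the experiments of Goyal et al. They suggest that the recovery seen there depends on the search over variation within classes, or on the limits of the encoder and its training. A useful control is to compare discovered features with the detectors of Definition 1, which are computed from the labels alone.

Two cases remain open: unequal class weights, and the exact best-of-$n$ optimum for $n\ge2$.

## A Proofs

We prove Theorem 3 first and then deduce the statements about the loss.

### A.1 Notation and standard facts

For a graph $G$ with Laplacian $L_G$, write $Q_G(u)=u^\top L_Gu=\sum_{ij\in E(G)}(u_i-u_j)^2$. If $G$ has an edge, a *top eigenvector* is an eigenvector for $\lambda(G)$. Its entries sum to zero. For every vertex set $W$,
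$$\sum_{\{i,j\}\subseteq W}(u_i-u_j)^2=|W|\sum_{i\in W}u_i^2-\Big(\sum_{i\in W}u_i\Big)^2.\tag{3}$$
We use two classical facts (Anderson and Morley, 1985; Grone and Merris, 1994).

**(F1)** The value $\lambda(G)$ is monotone under inclusion of graphs. For every vertex $v$,
$$\deg(v)+1\ \le\ \lambda(G)\ \le\ \text{order of the largest component}\ \le\ |E(G)|+1.$$
For the lower bound, test the vector equal to $\deg(v)$ at $v$, $-1$ on its neighbors and $0$ elsewhere. The middle bound follows from (3).

**(F2)** Suppose all edges of $G$ lie in $W$ and $\lambda(G)=|W|\ge2$. By (3), every top eigenvector vanishes outside $W$ and takes equal values at nonadjacent vertices of $W$. It is not constant on $W$, so $G$ contains a complete bipartite graph spanning $W$. Conversely, a complete bipartite graph spanning $W$ has $\lambda=|W|$.

For a graph $G$ on $m$ vertices, let $\mu(G)=m-\lambda(G)\ge0$. Inequality (2) says that $\sum_r\mu(G_r)\ge\binom d2$.

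Given a vertex $v$, let $A$ be its set of neighbors and $B$ the set of all remaining vertices other than $v$. Let $b=|B|$, and let $e$ be the number of edges between $A$ and $B$. Writing $\lambda=\lambda(G)$ and $\mu=\mu(G)$, define
$$\theta=\lambda-1-|A|=b-\mu\ \ge0,\qquad \varepsilon=\varepsilon(G,v)=\mu(G-v)-\mu=\lambda-\lambda(G-v)-1.$$
We say that $G$ is *centered at $v$* if $\theta=0$, and *centered* if this holds for some $v$.

### A.2 Three lemmas on deleting a vertex

The first lemma bounds the cost of deleting a vertex and shows that new edges offset this cost.

**Lemma 1.** *Let $G$ have $m\ge2$ vertices, and let $v$ have degree $n$. For $j\in A$, let $D_j$ be the degree of $j$ in $G-v$. Let $\gamma=\lambda-\lambda(G-v)$.*

*(a) We have $\gamma(\lambda-1-n)\le\sum_{j\in A}D_j$.*

*(b) Let $G^+$ be obtained from $G-v$ by adding edges, of which $p_j$ are incident to $j$. Then*
$$\lambda-\lambda(G^+)\le\sum_{j\in A}\Big(1-\frac{p_j}{m-1}\Big).$$
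*In particular, $\gamma\le n$.*

*(c) If $\gamma=n\ge1$, then $G$ is centered.*

*Proof.* (a) We may assume $\gamma>0$, so that $n\ge1$. Let $L'$ be the Laplacian of $G-v$, padded with a zero row and column at $v$. Let $M$ have one column for each $j\in A$, with entries $1$ at $j$ and $-1$ at $v$. Then $L_G=L'+MM^\top$.

Take a top eigenvector $u$ and put $w=M^\top u$, so that $(\lambda I-L')u=Mw$. The spectrum of $L'$ lies in $[0,\lambda-\gamma]$. Hence $w\ne0$ and
$$\|w\|^2=(Mw)^\top(\lambda I-L')^{-1}Mw.$$
For $z\in[0,\lambda-\gamma]$ we have $\lambda/(\lambda-z)\le1+z/\gamma$. Let $L'_A$ be the principal submatrix of $L'$ on $A$. It follows that
$$\lambda\|w\|^2\ \le\ \|Mw\|^2+\frac{w^\top L'_Aw}{\gamma}\ \le\ \Big(n+1+\frac1\gamma\sum_{j\in A}D_j\Big)\|w\|^2.\tag{4}$$
The last step uses $\|Mw\|^2=\|w\|^2+(\sum_jw_j)^2\le(n+1)\|w\|^2$, and bounds the positive semidefinite matrix $L'_A$ by its trace. This proves (a).

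(b) If $n=0$, the claim follows from monotonicity. Otherwise put $\gamma^+=\lambda-\lambda(G^+)\le\gamma$. By (F1), $D_j+p_j+1\le\lambda-\gamma^+$ and $\lambda-1-n\ge0$. So (a) gives
$$\gamma^+(\lambda-1-n)\ \le\ \sum_{j\in A}D_j\ \le\ n(\lambda-1-\gamma^+)-\sum_{j\in A}p_j.\tag{5}$$
Rearranging gives $\gamma^+\le n-\sum_{j\in A}p_j/(\lambda-1)$. Finally, $\lambda\le m$.

(c) Take $G^+=G-v$. If $\gamma=n$, the two ends of (5) are equal. So $D_j=\lambda-1-n$ for every $j\in A$, and (4) holds with equality throughout. Equality in the bound on $\|Mw\|^2$ makes $w$ constant. Equality in the trace bound then gives
$$n\sum_jD_j=\mathbf 1^\top L'_A\mathbf 1=e\le\sum_jD_j.$$
So either $n=1$ or every $D_j$ is zero. In the first case, the neighbor $j$ of $v$ has degree $D_j+1=\lambda-1$ in $G$. In the second case, $v$ has degree $\lambda-1$. ∎

The second lemma shows that when $\theta>0$, a large cost forces many edges between $A$ and $B$.

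**Lemma 2.** *For every graph with at least two vertices and every vertex $v$, we have $\lambda\,b\,\theta\,\varepsilon\le e\,\mu$.*

*Proof.* We may assume $\theta>0$ and $\varepsilon>0$. Then $G$ has an edge and $b>0$. Let $u$ be a top eigenvector. If $u_v=0$, then $Q_G(u)\le(\lambda(G-v)+1)\|u\|^2$, which contradicts $\varepsilon>0$. So we may scale $u$ to have $u_v=1$.

Let $y$ be the restriction of $u$ to $A\cup B$, and put $w=L_{G-v}\,y$ and $\mathcal E=y^\top w$. The eigenvalue equation at $v$ gives $\sum_Ay_i=|A|-\lambda$. Since $u$ sums to zero, $\sum_By_j=\theta$. The remaining eigenvalue equations are
$$w_i=(\lambda-1)y_i+1\quad(i\in A),\qquad w_j=\lambda y_j\quad(j\in B).$$
Thus the vector $(\lambda-1)y+\mathbf 1-w$ is zero on $A$ and equals $1-y_j$ at $j\in B$. Taking its inner product with $w$, whose entries sum to zero, gives
$$(\lambda-1)\mathcal E-\|w\|^2=\lambda\sum_{j\in B}(y_j-y_j^2)\le\lambda\Big(\theta-\frac{\theta^2}b\Big)=\frac{\lambda\theta\mu}b.$$
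Since $\|w\|^2\le\lambda(G-v)\,\mathcal E$, we obtain $\varepsilon\mathcal E\le\lambda\theta\mu/b$.

Next, $\lambda\theta=\sum_Bw_j$ is the sum of $y_j-y_i$ over the $e$ edges $ij$ with $i\in A$ and $j\in B$. By Cauchy–Schwarz, $\lambda^2\theta^2\le e\,\mathcal E$. Combining the two bounds proves the lemma. ∎

The third lemma averages over the deleted vertex.

**Lemma 3.** *If $G$ has $m$ vertices and at least one edge, then*
$$\sum_v\varepsilon(G,v)\ \le\ \frac m{m-1}\Big(\max_v\varepsilon(G,v)-\frac{m-2}m\,\mu\Big).$$

*Proof.* Let $u$ be a unit top eigenvector and put $q_v=\frac m{m-1}u_v^2$, so that $\sum_vq_v=\frac m{m-1}$. Deleting the entry $u_v$ and subtracting the new mean leaves a vector of squared norm $1-q_v$. Hence
$$Q_{G-v}(u)\le\big(m-1-\mu(G-v)\big)(1-q_v).$$
Sum over $v$. Each edge survives $m-2$ deletions, so the left sides sum to $(m-2)\lambda$. Also $(m-1)\sum_v(1-q_v)=m(m-2)$. Therefore $\sum_v\mu(G-v)(1-q_v)\le(m-2)\mu$, and so
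$$\sum_v\mu(G-v)\le(m-2)\mu+\frac m{m-1}\max_v\mu(G-v).$$
Now substitute $\mu(G-v)=\mu+\varepsilon(G,v)$. ∎

### A.3 Proof of Theorem 3: the inequality

We prove (2) by induction on $m$. We also show that *if $2\le d\le m-2$ and no $G_r$ is centered, then (2) is strict.*

**Base cases.** For $d=1$, use (F1). For $d\in\{m-1,m\}$, (F1) gives
$$\sum_r\lambda(G_r)\le\binom m2+d=dm-\binom d2.\tag{6}$$

**Inductive step.** Let $2\le d\le m-2$. For a pair $(G_r,v)$, the symbols $A,B,b,e,\lambda,\mu,\theta,\varepsilon$ refer to that graph and vertex.

*Case 1: some pair $(G_r,v)$ has $\theta=0$ or $e>(m-1)\theta$.*

For $j\in B$, let $E_j$ be the set of edges of $G_r$ from $j$ to $A$, so that $|E_j|\le m-2$. For each $s\ne r$, form $G_s^+$ from $G_s-v$ by adding $E_j$ for every neighbor $j$ of $v$ in $G_s$. These neighbor sets lie in $B$ and are disjoint for different $s$. So the $d-1$ graphs $G_s^+$ are edge-disjoint. Lemma 1(b) gives
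$$\sum_{s\ne r}\big(\lambda(G_s)-\lambda(G_s^+)\big)\le\sum_{j\in B}\Big(1-\frac{|E_j|}{m-1}\Big)=b-\frac e{m-1}\le b-\theta=m-\lambda(G_r).\tag{7}$$
By the induction hypothesis,
$$\sum_s\lambda(G_s)\le m+(d-1)(m-1)-\binom{d-1}2=dm-\binom d2.$$
The inequality is strict if $e>(m-1)\theta$.

*Setup for the remaining cases.* Now every pair has $\theta>0$ and $e\le(m-1)\theta$, and we must show that (2) is strict. Since $b\ge\theta>0$, Lemma 2 gives, for every pair,
$$\varepsilon\ \le\ \frac{e\,\mu}{\lambda b\theta}\ \le\ \frac{(m-1)\mu}{\lambda b}.\tag{8}$$
A graph with no path on four vertices is a disjoint union of stars, triangles and isolated vertices. Such a graph is centered at a vertex of maximum degree. So each $G_r$ contains a path on four vertices, which gives $\lambda(G_r)\ge2+\sqrt2$.

If $m=4$, then $d=2$ and the two paths use all six edges. The sum in (2) is then $4+2\sqrt2<7$. So assume $m\ge5$.

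For every vertex $v$, the induction hypothesis applied to the graphs $G_s-v$ gives
$$\sum_s\mu(G_s)\ \ge\ \binom d2-\sum_s\varepsilon(G_s,v).\tag{9}$$
It therefore suffices to find $v$ with $\sum_s\varepsilon(G_s,v)<0$.

*Case 2: every pair with $\mu>0$ has $\varepsilon<\frac{m-2}m\mu$.*

Pairs with $\mu=0$ have $\varepsilon\le0$ by (8). So Lemma 3 gives $\sum_v\varepsilon(G_s,v)\le0$ for every $s$, with strict inequality when $\mu(G_s)>0$. Averaging (9) over $v$ gives $\sum_s\mu(G_s)\ge\binom d2>0$. Hence some $\mu(G_s)$ is positive, and the same average shows that (2) is strict.

*Case 3: some pair $(G_r,v)$ has $\mu>0$ and $\varepsilon\ge\frac{m-2}m\mu$.*

By (8), $e\ge1$ and $\lambda b\le m(m-1)/(m-2)$. We first show that $b=1$. Suppose instead that $b\ge2$.

- If $m\ge6$, use $(\lambda-2)(b-2)\ge0$ and $\lambda+b=m+\theta$. They give $\lambda b>2m-4>m(m-1)/(m-2)$.
- If $m=5$, then $\lambda b\ge4+2\sqrt2>20/3$.

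Both are contradictions. Thus $B=\{j\}$ for a single vertex $j$, and
$$\mu=1-\theta,\qquad\lambda=m-1+\theta,\qquad0<\theta<1.$$
By (8), $\varepsilon<1$. The only edge at $v$ available to the other graphs is $vj$. Lemma 1(b) gives $\varepsilon(G_s,v)\le\deg_{G_s}(v)-1$. So $\sum_{s\ne r}\varepsilon(G_s,v)\le-1$ if $d\ge3$, or if no graph contains $vj$. In either event $\sum_s\varepsilon(G_s,v)<0$, as required.

It remains to treat $d=2$ when the other graph $H$ contains $vj$. If $\mu(H)>\theta$, then $\mu+\mu(H)>1$ and (2) is strict. So assume $\mu(H)\le\theta$.

Let $u$ be a unit top eigenvector of $H$ and put $y=u-u_v\mathbf 1$, so that $y_v=0$ and $\|y\|\ge1$. By (3), $Q_{G_r}(y)=Q_{G_r}(u)\le m-\lambda(H)\le\theta$. Therefore
$$0\ \ge\ Q_{G_r}(y)-\theta\|y\|^2\ \ge\ (1-\theta)\sum_{i\in A}y_i^2+\sum_{i:\,ij\in E(G_r)}(y_j-y_i)^2-\theta y_j^2.$$
This forces $y_j\ne0$. Each of the $e$ neighbors $i$ of $j$ satisfies $(1-\theta)y_i^2+(y_j-y_i)^2\ge\frac{1-\theta}{2-\theta}y_j^2$. Hence
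$$e(1-\theta)\le\theta(2-\theta).\tag{10}$$

If $e=1$, then (10) gives $\theta\ge(3-\sqrt5)/2$. It follows that $\lambda\theta\ge(4+\theta)\theta\ge(19-7\sqrt5)/2>5/3$, where the last step amounts to $47^2>5\cdot21^2$. Then (8) gives $\varepsilon<\frac35\mu\le\frac{m-2}m\mu$, contrary to the hypothesis of Case 3.

So $e\ge2$, and (8) and (10) give $\varepsilon\le(2-\theta)/\lambda\le(e-\theta)/\lambda$. The vertex $j$ has degree at most $m-2-e$ in $H-v$, and $\lambda(H)\ge m-\theta$. Lemma 1(a) for $H$ therefore gives
$$\varepsilon(H,v)\le\frac{m-2-e}{m-2-\theta}-1=-\frac{e-\theta}{m-2-\theta}<-\frac{e-\theta}{\lambda}.$$
Thus $\varepsilon+\varepsilon(H,v)<0$. This completes the induction. ∎

### A.4 Proof of Theorem 3: the equality cases

**Sufficiency.** The stars of a tournament of size $t$ partition the $\binom m2-\binom{m-t}2$ edges that touch its centers. Hence
$$\sum_{r\le t}\lambda(S_r)=\binom m2-\binom{m-t}2+t=tm-\binom t2.\tag{11}$$
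By monotonicity, (F2) and (2), families of type (a) or (b) attain equality.

**Necessity.** Suppose equality holds in (2) with $d<m$. We first show by induction on $m$ that *at most one graph is not centered, and such a graph has $\lambda=m-d+1$.*

This is clear for $d=1$. For $d=m-1$, equality in (6) gives $\lambda(G_r)=|E(G_r)|+1$ for all $r$. By (F1), the edges of each nonempty $G_r$ form a tree on $\lambda(G_r)$ vertices. By (F2), this tree is a star. So every graph is centered.

For $2\le d\le m-2$, the strictness statement of Section A.3 shows that some $G_r$ is centered at some $v$. Apply Case 1 to this pair. Every inequality there must be an equality, which has three consequences:

- We have $e=0$, so $G_s^+=G_s-v$ for all $s\ne r$.
- These $d-1$ graphs on $m-1$ vertices attain equality in (2).
- We have $\lambda(G_s)-\lambda(G_s-v)=\deg_{G_s}(v)$ for all $s\ne r$.

If $G_s$ is not centered, Lemma 1(c) shows that $v$ is isolated in $G_s$. Then $G_s-v$ is not centered either, and it has the same value of $\lambda$. The claim follows from the induction hypothesis, since $(m-1)-(d-1)+1=m-d+1$.

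Now reorder the graphs so that the centered ones are $G_1,\dots,G_t$, centered at $c_1,\dots,c_t$, where $t\in\{d-1,d\}$. For either value of $t$ we have $\sum_{r\le t}\lambda(G_r)=tm-\binom t2$. Equivalently,
$$\sum_{r\le t}\deg_{G_r}(c_r)=\binom m2-\binom{m-t}2.$$
The edges counted on the left are distinct, and each touches the set $\{c_1,\dots,c_t\}$. Since $t<m$, a set of fewer than $t$ vertices touches fewer edges than this. So the $c_r$ are distinct, and every edge of $K_m$ that touches them is counted.

Declare that $c_r$ beats $c_s$ when $c_rc_s\in E(G_r)$. This is a tournament with $G_r\supseteq S_r$ for $r\le t$. If $t=d$, we have type (a). If $t=d-1$, all edges of $G_d$ lie among the other $m-d+1=\lambda(G_d)$ vertices, and (F2) gives type (b). ∎

### A.5 Proof of Theorem 1

The loss is invariant under translations, so assume that $f$ has mean zero. Let $a_k\in\mathbb R^d$ be the mean of $f$ on class $k$, and let $a^r\in\mathbb R^m$ list the class means of feature $r$. Split $\sigma_r^2=\beta_r+\omega_r$, where $\beta_r=\|a^r\|^2/m$ and $\omega_r$ is the average within-class variance.

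The best shift for a pair $k,l$ cancels a coordinate of $a_l-a_k$ of largest absolute value. Hence
$$\mathcal L(f)=(m-1)\sum_r\omega_r+\frac1m\sum_{k<l}\big(\|a_l-a_k\|_2^2-\|a_l-a_k\|_\infty^2\big).$$
By (3), every edge-disjoint family $G_1,\dots,G_d$ on the classes therefore satisfies
$$\mathcal L(f)\le\sum_r\Big((m-1)\omega_r+m\beta_r-\tfrac1mQ_{G_r}(a^r)\Big).\tag{12}$$
Equality holds if each pair $kl$ is placed in a graph $G_r$ for which $|a_l^r-a_k^r|$ is largest. Fix such a family. Since $Q_{G_r}(a^r)\le\lambda(G_r)\,m\beta_r$, we get
$$\mathcal L(f)\ \ge\ \sum_r\mu(G_r)\,\sigma_r^2+\sum_r\big(\lambda(G_r)-1\big)\omega_r.\tag{13}$$
The second sum is nonnegative. Order the features so that $\sigma_1\ge\dots\ge\sigma_d$, and put $\sigma_{d+1}=0$. Applying Theorem 3 to $G_1,\dots,G_t$ for each $t$ gives
$$\sum_r\mu(G_r)\sigma_r^2=\sum_{t=1}^d(\sigma_t^2-\sigma_{t+1}^2)\sum_{r\le t}\mu(G_r)\ \ge\ \sum_{t=1}^d(\sigma_t^2-\sigma_{t+1}^2)\binom t2=\sum_r(r-1)\sigma_r^2.$$
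The last sum equals $\sum_{r<s}\min(\sigma_r^2,\sigma_s^2)$.

For attainment, take a tournament of size $d$ in which $c_r$ beats $c_s$ whenever $r<s$. Let $f^r$ be the multiple of $h_r$ with variance $\sigma_r^2$, which Assumption 1 allows. The detector $h_r$ is a top eigenvector of $S_r$, with eigenvalue $m-r+1$. So (12) with $G_r=S_r$ gives $\mathcal L(f)\le\sum_r(r-1)\sigma_r^2$. ∎

### A.6 Proof of Theorem 2

**Sufficiency.** Use (12) with $G_r=S_r$ for each detector. In type (b), let $G_d$ be the complete graph on the non-centers. Each $a^r$ is then a top eigenvector of $G_r$, and (11) gives $\mathcal L(f)\le\binom d2$. Theorem 1 gives equality.

**Necessity.** Suppose $\mathcal L(f)=\binom d2$. By (13), the family fixed in Section A.5 attains equality in Theorem 3. In particular, every $\lambda(G_r)$ is at least $2$. So (13) forces $\omega_r=0$ for all $r$, and each $a^r$ must be a top eigenvector of $G_r$. Thus $f$ is almost surely constant on each class. Also $Q_{G_r}(a^r)>0$ for all $r$, so the optimal shifts span $\mathbb R^d$.

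Suppose the family has type (a) and some center loses to all other centers. Removing that center from the tournament shows that the family also has type (b). So in type (a) we may assume that every center beats another center.

Fix a center $c_r$. Every edge touching a center belongs to one of the stars, so any further edges of $G_r$ join non-centers. Hence all edges of $G_r$ lie in $W=N_r\cup\{c_r\}$, and $\lambda(G_r)=|W|$. The complement of $G_r$ is connected on $N_r$:

- In type (a), $N_r$ contains a center, and the only neighbor of that center in $G_r$ is $c_r$.
- In type (b), the edges of $G_d$ connect the non-centers, and no center in $N_r$ is adjacent to a non-center in $G_r$.

By (F2), $a^r$ is constant on $N_r$ and zero outside $W$. Since it sums to zero, it is a multiple of $h_r$. In type (b), (F2) also shows that $a^d$ vanishes on the centers. ∎

### A.7 Proofs of Corollary 1 and Proposition 1

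*Proof of Corollary 1.* By Theorem 1, $\mathrm{CE}+\kappa\mathcal L\ge\kappa\binom d2$. Equality holds exactly when $\mathrm{CE}(f)=0$ and $f$ is as in Theorem 2.

Suppose a class-constant encoder has distinct class points $a_k$. The affine logits $T(2a_k^\top f-\|a_k\|^2)$ drive the cross-entropy to zero as $T\to\infty$. If two classes share a point, the cross-entropy is bounded away from zero.

The center $c_r$ is the only class on which $h_r$ is positive, and all detectors are constant on the non-centers. So an encoder of type (b) separates the classes exactly when $f^d$ is injective on the non-centers, and such encoders exist. An encoder of type (a) merges its $m-d$ non-centers, so it does not separate the classes when $m\ge d+2$. ∎

*Proof of Proposition 1.* Let $\Delta_{kl}$ be the distance from $a_l-a_k$ to the set of 1-sparse vectors. Replace $f$ by its class means. Each resulting feature has variance $1-\omega_r\ge1-\rho^2$, so Theorem 1 gives
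$$\frac1m\sum_{k<l}\Delta_{kl}^2\ge(1-\rho^2)\binom d2.$$
Let $T_{kl}$ be the term for the pair $k,l$ in $\mathcal L_{\min}$. By the triangle inequality, $\Delta_{kl}\le\sqrt{T_{kl}}+2\rho$. Minkowski's inequality now gives
$$\sqrt{(1-\rho^2)\tbinom d2}\ \le\ \sqrt{\mathcal L_{\min}(f)}+2\rho\sqrt{\tfrac1m\tbinom m2}\ =\ \sqrt{\mathcal L_{\min}(f)}+\rho\sqrt{2(m-1)}.$$
∎
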